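# Reward Learning from One Residual: A Short Proof of the Doubly Nonparametric Risk Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward learning fits a reward model to noisy evaluations of selected policies and then optimizes the fitted model. Bhatia, Guo and Steinhardt (2023) bounded the excess risk of this procedure when both rewards and policies lie in Hilbert spaces. We give a short, self-contained proof of their main theorem, for the same algorithm and with an explicit constant. The optimality condition of ridge regression collects regularization and noise into one residual vector. Bessel's inequality bounds the excess risk by a multiple of its length, and its second moment then gives the theorem. The proof needs no bias–variance decomposition, trace computation or reduction to a diagonal case. As a supplement, we use the same residual with a different query set to remove the regularity assumption from the power-law rate and to recover their bound for kernel bandits.

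## 1 Introduction

When an objective is too complex to write down, one can learn it by asking an expert to score a few policies. These scores are costly, so we want to know how the quality of the final policy depends on the queries. Bhatia, Guo and Steinhardt (2023), henceforth BGS, posed this question as a *doubly nonparametric bandit* problem. Their main result [BGS, Theorem 2] concerns a learner that queries the leading singular directions of the policy-to-reward map. It bounds the squared excess risk by a noise factor times a spectral factor.

The only proof we know of is the original one. It derives an exact bias–variance formula, estimates both terms for diagonal maps, and then transforms both terms to reduce the general case to the diagonal one.

**Proposed argument.** We obtain the product directly. For every realization of the noise, the squared excess risk is controlled by the spectral factor times the squared length of a single vector. The second moment of that vector supplies the noise factor.

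The ingredients are classical. Smale and Zhou (2007) bound the error of kernel ridge regression by an operator norm times the length of one random vector, and this is the closest precedent for our argument. Reading Tikhonov regularization along singular vectors is standard in inverse problems (Engl et al., 1996). The plug-in inequality that opens our proof is also standard and appears in BGS.

**Sharpness of analysis.** We cover all the parameters and policy sets of the original theorem. We bound the second moment of the excess risk, which dominates its squared mean, and we do not need Gaussian noise. Our constant depends explicitly on the regularity constant of the policy set and on the norm of the map. BGS suppress both dependences, and we show that neither can be removed.

**Our contributions.** The main contribution is the three-step proof in Appendix B.1, which uses no result of BGS. Section 5 contains a separate supplement on arbitrary policy sets and kernel bandits.

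## 2 Framework: Rewards and policies in Hilbert spaces

Let $\mathbb H_\pi$ and $\mathbb H_r$ be real separable Hilbert spaces, and let $M:\mathbb H_\pi\to\mathbb H_r$ be a known compact linear map. A policy $\pi$ earns $\langle r,M\pi\rangle$ under the reward $r$. The admissible policies form a subset $C_\pi$ of the unit ball, and the unknown true reward satisfies $\|r^*\|\le1$.

**Query access.** The learner fixes $\pi_1,\dots,\pi_n\in C_\pi$ in advance and observes

$$
y_i=\langle r^*,z_i\rangle+\epsilon_i,\qquad z_i:=M\pi_i .
$$

The $\epsilon_i$ are centered and uncorrelated, with variance $\tau^2$.

**Problem statement.** Let $\pi^*$ maximize $\langle r^*,M\pi\rangle$ over $C_\pi$. The excess risk of an output $\hat\pi\in C_\pi$ is

$$
\Delta:=\langle r^*,M(\pi^*-\hat\pi)\rangle .
$$

As in BGS, maxima over $C_\pi$ are taken to be attained.

**Singular directions.** Let $\zeta_1\ge\zeta_2\ge\dots\ge 0$ be the eigenvalues of $M^*M$, with orthonormal eigenvectors $v_j$. By the singular value decomposition of a compact operator, the vectors $u_j:=Mv_j/\sqrt{\zeta_j}$ are orthonormal and

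$$
\|M^*h\|^2=\sum_j\zeta_j\langle h,u_j\rangle^2\qquad\text{for all }h\in\mathbb H_r. \tag{1}
$$

Expressions involving $u_j$ range only over indices with $\zeta_j>0$. In finite dimension, we pad the sequence $(\zeta_j)$ with zeros. Appendix A.1 matches this notation with that of BGS.

## 3 Algorithm: Ridge regression and the plug-in policy

Given $\lambda>0$, the algorithm of BGS computes

$$
\hat r=\operatorname*{argmin}_{r\in\mathbb H_r}\ \frac1n\sum_{i=1}^n\big(y_i-\langle r,z_i\rangle\big)^2+\lambda\|r\|^2,
\qquad
\hat\pi\in\operatorname*{argmax}_{\pi\in C_\pi}\ \langle\hat r,M\pi\rangle . \tag{2}
$$

**The residual.** Our analysis follows the vector

$$
w:=\frac1n\sum_{i=1}^n\epsilon_iz_i-\lambda r^*. \tag{3}
$$

The gradient of the ridge objective at $r^*$ is $-2w$, so $w$ measures how far the true reward is from satisfying the optimality condition. The estimation error depends on the reward and the noise only through $w$. We can therefore treat the two together.

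## 4 Query selection and risk guarantees

### 4.1 General policy sets

The queries follow the directions $v_j$, so the policy set must contain a multiple of each.

**Assumption 1 (Regularity of $C_\pi$).** There is $c_\pi\in(0,1]$ such that, for each $j$, the set $C_\pi$ contains a policy $a_jv_j$ with $a_j^2\ge c_\pi$.

For an exploration parameter $J\le n$, the query strategy of BGS evaluates each of $a_1v_1,\dots,a_Jv_J$ exactly $n/J$ times. Appendix A.1 covers rounding when $J$ does not divide $n$.

**Theorem 1 (Risk bound for general policy sets; Theorem 2 of BGS).** *Suppose that Assumption 1 holds. For any $J\le n$ and $\lambda>0$, set*

$$
B:=\max\left\{\sup_{j\le J}\frac{\lambda^2J^2\zeta_j}{\zeta_j^2+\lambda^2J^2},\ \sup_{j>J}\zeta_j\right\}.
$$

*With the queries above, the plug-in policy (2) satisfies*

$$
(\mathbb E\Delta)^2\le\mathbb E\Delta^2\le\frac{4}{c_\pi^2}\left(1+\frac{\zeta_1\tau^2}{n\lambda^2}\right)B .
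$$

The proof is in Appendix B.1. In particular, we obtain the inequality in the form stated by BGS,

$$
(\mathbb E\Delta)^2\le c\left(1+\frac{\tau^2}{n\lambda^2}\right)B, \tag{4}
$$

with $c=4\max\{1,\zeta_1\}/c_\pi^2$. BGS call $c$ universal, which must be read with $c_\pi$ and $\zeta_1=\|M\|^2$ held fixed. Appendix A.2 gives one example that forces $c\gtrsim\zeta_1$ and another that forces $c\gtrsim c_\pi^{-2}$.

The power-law rate [BGS, Corollary 2] uses a value of $\lambda$ so small that the product bound is only of constant order. The rate follows instead from the preceding line of our proof, as shown in Appendix B.2.

**Corollary 1 (Risk bound for power-law decay).** *In the setting of Theorem 1,*

$$
\mathbb E\Delta^2\le\max\left\{\frac{\lambda J}{c_\pi},\,4\zeta_{J+1}\right\}+\frac{4\tau^2J^2}{c_\pi n}.
$$

*If $\zeta_j=O(j^{-\beta})$ for some $\beta>0$, then $J=\lceil n^{1/(\beta+2)}\rceil$ and $\lambda=n^{-(\beta+1)/(\beta+2)}$ give $\mathbb E\Delta=O\big(n^{-\beta/(2(\beta+2))}\big)$.*

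### 4.2 Comparison with the original proof

Both proofs use the plug-in inequality and the singular value decomposition. The remaining steps compare as follows.

| Step in BGS | Replacement in Appendix B.1 |
|---|---|
| Solve for $\hat r$, find its Gaussian law, and derive a bias–variance formula with an operator trace (their Theorem 1) | Write the first-order condition and compute $\mathbb E\lVert w\rVert^2$ |
| Bound the bias and the variance by separate suprema for diagonal $M$ (proof of their Proposition 1) | Apply Bessel's inequality once |
| Change coordinates in both spaces and rewrite both terms to reach the diagonal case (proof of their Theorem 2) | Take an inner product with $u_j$ |

The original calculation is also carried out only for $a_j=1$. Ours handles all the queries that Assumption 1 permits.

## 5 Bounds for kernel bandits

BGS apply their main theorem to kernel bandits by taking the policies to be an orthonormal basis indexed by a net. In that basis, $M^*M$ is the kernel matrix. Assumption 1 therefore holds only when this matrix is diagonal, so the application needs a further argument.

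We supply one using D-optimal design (Kiefer and Wolfowitz, 1960). Write $G:=\frac1n\sum_iz_i\otimes z_i$, where $(z\otimes z)h=\langle h,z\rangle z$.

**Proposition 1 (Risk bound without regularity).** *Suppose that $MC_\pi$ is compact and lies within distance $\sqrt\rho>0$ of a subspace of dimension at most $J$, where $1\le J\le n/4$. Set $\lambda=\rho/J$, and choose the $n$ queries to maximize $\det(I+G/\lambda)$. Then*

$$
\mathbb E\Delta^2\le16\rho+\frac{32\tau^2J^2}{n}.
$$

The proof, in Appendix C.1, combines the residual with the exchange method of Fedorov (1972), analyzed by Madan et al. (2019). Camilleri et al. (2021, Lemma 3) give the corresponding design bound for regularized fractional designs.

Taking the subspace $M\operatorname{span}(v_1,\dots,v_J)$ allows any positive $\rho\ge\zeta_{J+1}$. The rate in Corollary 1 is thus attainable without Assumption 1, which addresses a question raised in the discussion of BGS.

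Now let $\mathcal X$ be the unit ball of $\mathbb R^d$. Let $\mathcal K$ be a positive semidefinite kernel on $\mathcal X$ with $\mathcal K(x,x)=1$ and $1-\mathcal K(x,y)\le L\|x-y\|_2$. The unknown function $f^*$ lies in the unit ball of the associated reproducing kernel Hilbert space $\mathbb H$, and $\tau=1$.

Fix $\varepsilon\in(0,1)$ and an $\varepsilon$-net of $\mathcal X$ with $N$ points. Take $\mathbb H_r=\mathbb H$, let $C_\pi$ be the standard basis $\{e_x\}$ of $\mathbb R^N$ indexed by the net, and set $Me_x=k_x:=\mathcal K(x,\cdot)$.

**Theorem 2 (Excess risk for kernel bandits).** *Suppose that the eigenvalues of $\mathcal K$ under the uniform distribution on $\mathcal X$ satisfy $\mu_j\le C_0j^{-\beta}$ with $\beta>1$. There is a choice of $\lambda$ and of $n$ passive queries in the net, independent of $f^*$, for which the plug-in point $\hat x$ satisfies*

$$
\Big(\mathbb E\big[\max_{\mathcal X}f^*-f^*(\hat x)\big]^2\Big)^{1/2}\le C\left(N^{\frac1{\beta+2}}\,n^{-\frac{\beta}{2(\beta+2)}}+\sqrt{L\varepsilon}\right).
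$$

*The constant $C$ depends only on $C_0$, $\beta$ and $d$.*

The proof is in Appendix C.2. By Markov's inequality, the same bound multiplied by $\delta^{-1/2}$ holds for the error with probability at least $1-\delta$. Theorem 3 of BGS assumes $\beta>1+2/d+\log(1/\delta)$, and then $\delta^{-1/2}\le e^{\beta/2}$. We thus recover their bound, with a different query set and without its term $N^{(1-\beta)/2}$.

We claim no improvement on the best regret bounds for adaptive kernel bandits; see Ma and Scarlett (2026) for these.

## 6 Discussion

The two factors in the bound of BGS have separate meanings. One measures the size of the ridge residual, and the other bounds how much the design can amplify it. Only the first involves probability, so any tail bound on $\|w\|$ immediately gives a tail bound on the excess risk. It would be interesting to find an equally short analysis for adaptively chosen queries.

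## A Technical details for the framework

This appendix relates our statement to the original one. It is not used in the proof of Theorem 1.

### A.1 Correspondence with the original notation

**Coordinates.** BGS work in Mercer coordinates with weight matrices $S_\pi$ and $S_r$. Their operator $\tilde M=S_r^{1/2}MS_\pi^{-1/2}$ is the matrix of $M$ in orthonormal bases. Hence their eigenvalues and query directions are our $\zeta_j$ and $v_j$. Their theorem statement prints $S_\pi^{1/2}$, whereas their algorithm and proof use $S_\pi^{-1/2}$.

**Regularity.** Their assumption asks for $\tilde\pi_j\in C_\pi$ with $\tilde\pi_j\otimes\tilde\pi_j\succeq c_\pi\,v_j\otimes v_j$. Every vector orthogonal to $\tilde\pi_j$ is then orthogonal to $v_j$. So $\tilde\pi_j=a_jv_j$ with $c_\pi\le a_j^2\le1$, which is Assumption 1.

**Rounding.** If $J$ does not divide $n$, distribute the $n$ queries so that each of the $J$ policies is used at least $\lfloor n/J\rfloor\ge n/(2J)$ times. Appendix B then applies verbatim with $c_\pi/2$ in place of $c_\pi$.

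### A.2 Necessary dependence of the constant

**Dependence on $\zeta_1$.** Take both spaces to be $\mathbb R$, with $M=s>0$, $C_\pi=\{-1,1\}$, $r^*=1$, $n=J=1$ and $\tau=\lambda=s$. Then $c_\pi=1$, $\zeta_1=s^2$ and $B\le1$. The estimate has the wrong sign with probability $p=\Pr(\mathcal N(0,1)<-1)$ under Gaussian noise, so $\mathbb E\Delta=2sp$. Thus (4) requires $c\ge2p^2\zeta_1$.

**Dependence on $c_\pi$.** Take both spaces to be $\mathbb R^2$. For $0<a\le1/10$, let

$$
M=\operatorname{diag}(1,\tfrac12),\qquad r^*=(\tfrac35,\tfrac45),\qquad C_\pi=\{(a,0),\,(0,1),\,(\tfrac12,\tfrac12)\},
$$

with $n=J=2$, $\lambda=a^2/2$ and $\tau=0$. Then $\zeta_1=1$, $c_\pi=a^2$ and $B\le4a^4$.

The ridge estimate is $\hat r=(3/10,\,4\theta/5)$, where $\theta=1/(1+4a^2)>3/4$. The three policies have estimated rewards $3a/10$, $2\theta/5$ and $3/20+\theta/5$, so the second is selected. Their true rewards are $3a/5$, $2/5$ and $1/2$, so $\Delta=1/10$. Thus (4) requires $c\ge1/(400c_\pi^2)$. The selected maximizer is strict, so positive noise with $\tau\downarrow0$ gives the same conclusion.

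## B Proofs of the main results

### B.1 Proof of Theorem 1

Write $h:=\hat r-r^*$, and recall the residual $w=\frac1n\sum_i\epsilon_iz_i-\lambda r^*$.

**From risk to estimation error.** The policy $\hat\pi$ is optimal for $\hat r$, and all policies have norm at most one. Therefore

$$
0\le\Delta\le\langle h,M(\hat\pi-\pi^*)\rangle\le2\|M^*h\|. \tag{5}
$$

**From estimation error to the residual.** The gradient of the ridge objective vanishes at $\hat r$. Since $\langle\hat r,z_i\rangle-y_i=\langle h,z_i\rangle-\epsilon_i$, this says

$$
\frac1n\sum_i\langle h,z_i\rangle z_i+\lambda h=w. \tag{6}
$$

Each $z_i$ is a multiple of one of the orthonormal vectors $u_j$. Taking the inner product of (6) with $u_j$ therefore gives

$$
(g_j+\lambda)\langle h,u_j\rangle=\langle w,u_j\rangle,\qquad g_j:=\frac1n\sum_i\langle z_i,u_j\rangle^2 .
$$

For $j\le J$ we have $g_j\ge c_\pi\zeta_j/J$, and hence $(g_j+\lambda)^2\ge c_\pi^2(\zeta_j^2+\lambda^2J^2)/J^2$. For $j>J$ we have $g_j=0$. In both cases, $\zeta_j/(g_j+\lambda)^2\le B/(c_\pi\lambda)^2$. By (5), (1) and Bessel's inequality,

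$$
\Delta^2\le4\sum_j\frac{\zeta_j}{(g_j+\lambda)^2}\langle w,u_j\rangle^2\le\frac{4B}{c_\pi^2\lambda^2}\,\|w\|^2 . \tag{7}
$$

**Size of the residual.** The noise is centered and uncorrelated, and $\|z_i\|^2\le\zeta_1$. Hence

$$
\mathbb E\|w\|^2=\lambda^2\|r^*\|^2+\frac{\tau^2}{n^2}\sum_i\|z_i\|^2\le\lambda^2+\frac{\zeta_1\tau^2}{n}.
$$

Taking expectations in (7) proves the theorem. $\square$

### B.2 Proof of Corollary 1

Take expectations in the first inequality of (7), using

$$
\mathbb E\langle w,u_j\rangle^2=\lambda^2\langle r^*,u_j\rangle^2+\tau^2g_j/n .
$$

For $j\le J$, we have

$$
\frac{\lambda^2\zeta_j}{(g_j+\lambda)^2}\le\frac{\lambda\zeta_j}{4g_j}\le\frac{\lambda J}{4c_\pi},
\qquad
\frac{g_j\zeta_j}{(g_j+\lambda)^2}\le\frac{\zeta_j}{g_j}\le\frac{J}{c_\pi}.
$$

For $j>J$, the two left-hand sides equal $\zeta_j$ and $0$. Summing with $\sum_j\langle r^*,u_j\rangle^2\le1$ gives the first claim. For the stated parameters, each of $\lambda J$, $\zeta_{J+1}$ and $J^2/n$ is $O(n^{-\beta/(\beta+2)})$. $\square$

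## C Proofs for kernel bandits

### C.1 Proof of Proposition 1

The determinant equals $\det\big(I_n+[\langle z_i,z_k\rangle]_{i,k}/(n\lambda)\big)$, so a maximizer exists by compactness. For this design, set

$$
A:=G+\lambda I,\qquad q(z):=\langle z,A^{-1}z\rangle,\qquad D:=\frac1n\sum_iq(z_i)=\operatorname{tr}(GA^{-1}).
$$

**Bounding the effective dimension.** Let $U$ be the given subspace. Compute the trace in an orthonormal basis adapted to $U\oplus U^\perp$. Use $GA^{-1}\preceq I$ for the basis vectors in $U$, and $GA^{-1}\preceq G/\lambda$ for the others. This gives

$$
D\le J+\frac1{n\lambda}\sum_i\operatorname{dist}(z_i,U)^2\le2J\le n/2 .
$$

**Exchanging a query.** Fix $z\in MC_\pi$. By the rank-one determinant formula, subtracting $z_i\otimes z_i/n$ from $G$ multiplies the determinant by $1-q(z_i)/n>0$. The subtraction can only increase $A^{-1}$. Then adding $z\otimes z/n$ multiplies the determinant by at least $1+q(z)/n$.

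By maximality, the product of these two factors is at most one. Averaging over $i$ gives $(1-D/n)(1+q(z)/n)\le1$, and so

$$
q(z)\le\frac{D}{1-D/n}\le4J .
$$

**Bounding the risk.** Relations (5) and (6) hold for any queries, and (6) says that $h=A^{-1}w$. By Cauchy–Schwarz,

$$
\Delta^2\le4\sup_{z\in MC_\pi}\langle w,A^{-1}z\rangle^2\le16J\,q(w).
$$

Finally, $\mathbb E\,q(w)=\lambda^2q(r^*)+\tau^2D/n\le\lambda+2\tau^2J/n$. Substituting $\lambda=\rho/J$ proves the claim. $\square$

### C.2 Proof of Theorem 2

Set $m:=\lceil(Nn)^{1/(\beta+2)}\rceil$ and $\eta:=N^{2/(\beta+2)}n^{-\beta/(\beta+2)}$. Then $Nm^{-\beta}\le\eta$ and $m^2/n\le4\eta$. If $n<8m$, then $\eta>1/32$, and the claim follows from $|f^*|\le1$. We may therefore assume $n\ge8m$.

**Truncating the kernel.** We have $\|k_x-k_y\|^2\le2L\|x-y\|_2$, so $\mathcal K$ is continuous. Let $P$ be the uniform distribution on $\mathcal X$. Mercer's theorem gives $\mathcal K(x,y)=\sum_j\mu_j\phi_j(x)\phi_j(y)$, where the $\phi_j$ are orthonormal in $L^2(P)$ and the nonzero $\sqrt{\mu_j}\phi_j$ form an orthonormal basis of $\mathbb H$. Let $U_0$ be the span of those with $j\le m$. Then

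$$
t(x):=\operatorname{dist}(k_x,U_0)^2=\sum_{j>m}\mu_j\phi_j(x)^2,\qquad\int t\,dP\le\frac{C_0\,m^{1-\beta}}{\beta-1}.
$$

**Constructing the subspace.** Take a maximal $\varepsilon/2$-separated subset of $\mathcal X$. Intersect $\mathcal X$ with the open ball of radius $\varepsilon/4$ around each of its points. The resulting cells are disjoint. Each contains an open ball of radius $\varepsilon/8$, and so has measure at least $(\varepsilon/8)^d$.

In each cell, choose a point $x_l$ at which $t$ is at most its average over that cell. The points $x_l$ form an $\varepsilon$-net. Volume comparison gives $N\ge\varepsilon^{-d}$, and hence

$$
\sum_lt(x_l)\le(8/\varepsilon)^d\int t\,dP\le C_1m\eta,\qquad C_1:=\frac{8^dC_0}{\beta-1}.
$$

At most $m$ of these points have $t(x_l)>C_1\eta$. Adjoin their vectors $k_{x_l}$ to $U_0$ to obtain a subspace $U$ of dimension at most $2m$. Every $x\in\mathcal X$ is within $\varepsilon$ of some $x_l$, so

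$$
\operatorname{dist}(k_x,U)^2\le2C_1\eta+4L\varepsilon=:\rho .
$$

**Excess risk bound.** Proposition 1 with $J=2m$ gives $\mathbb E\Delta^2\le16\rho+512\eta$, where $\Delta$ is measured against the best point of the given net. The value of $f^*$ at that point is within $\sqrt{2L\varepsilon}$ of $\max_{\mathcal X}f^*$. The triangle inequality in $L^2$ finishes the proof. $\square$
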